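\documentclass[onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,dsfont,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\def\T{\top}

\begin{document}
\begin{frontmatter}

\title{Universal dwell-time grids for linear positive impulsive and switched systems, and lower bounds on their size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of a linear positive impulsive system under range dwell-time can be established by a semi-infinite linear program, and checking this program on a grid is usually regarded as a heuristic. It is shown that gridding becomes rigorous once a small margin is added, and that neither the grid nor the margin needs to depend on the matrices of the system. For $n$ states and dwell-times in $[T_{min},T_{max}]\subset(0,\infty)$, a geometric grid with $\lceil 0.8\,n\,\eps^{-1/2}\log(T_{max}/T_{min})\rceil$ intervals determines both the value of the program and the exact worst-case growth factor up to a factor $e^{\eps}$. An explicit family of systems shows that this number is optimal up to an absolute constant when $n\ge2$ and $\eps<10^{-6}/\log n$. The upper bound rests on an inequality of independent interest: for every $n\times n$ Metzler matrix $A$, the entries of $t^{-\kappa}e^{At}$ are log-convex when $\kappa=81n^2/16$. For $n\ge2$, this can fail when $\kappa<n^2/21$. For linear positive switched systems with minimum dwell-time $\bar T$, a fixed list of $K$ dwell-times, together with the spectral abscissas of the modes, is then shown to determine the Lyapunov exponent up to $81n^2/(16K^2\bar T)$. This order is optimal when $n\ge2$ and $K\ge n\sqrt{\log n}$.
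\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear positive systems \cite{Farina} model networks whose states are masses, concentrations or populations. Much of their theory is simpler than that of general linear systems because their flow preserves entrywise inequalities. In particular, their stability can be certified by linear copositive Lyapunov functions, and hence by linear programming, an approach that extends to switched systems \cite{Blanchini}.

For linear positive impulsive systems, Briat \cite{Briat} obtained such conditions for the main types of dwell-time constraints, in the line of \cite{Morse,Geromel}. Under minimum or maximum dwell-time, a sign condition on the flow allows one to test a single dwell-time, and the linear program is finite \cite[Theorems 3.7 and 3.9]{Briat}. Under range dwell-time, there is one constraint for every point of an interval \cite[Theorem 3.12]{Briat}. This program is solved in \cite{Briat} by a sum of squares relaxation and, for comparison, on a grid of 201 points. The latter method is described there as non-exact, since nothing is checked between the points. This raises two questions. Can the range dwell-time condition also be reduced to finitely many dwell-times chosen in advance? If so, how many are needed?

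Rigorous gridding methods exist for general linear systems, but their error depends on the matrices. For aperiodic sampled-data systems, the variation of the matrix exponential between two points is treated as an uncertainty \cite{Fujioka,Hetel}. For switched systems, Protasov \cite{Protasov} bounds the admissible discretization step in terms of the spectra of the modes. The closest result is due to Mejstrik and Protasov \cite[Theorem 5]{MP}. They prove that, for an irreducible switched system with minimum dwell-time $\bar T$, a discretization with step $\Delta$ changes the Lyapunov exponent by at most $-\bar T^{-1}\log(1-C\Delta^2/8)$. The constant $C$ is the largest norm of the squared shifted modes in an extremal multinorm. It is only known a posteriori and it is large for stiff systems. Some dependence on the matrices is unavoidable without positivity, as any finite grid can miss a fast rotation.

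The goal of this paper is to show that positivity removes this dependence and to determine the resulting cost. The main step is to prove that every nonzero entry $h(t)$ of the exponential of an $n\times n$ Metzler matrix satisfies
\begin{equation}\label{eq:intro}
  \frac{d^2}{dt^2}\log h(t)\ge-\frac{81}{16}\,\frac{n^2}{t^2},\qquad t>0,
\end{equation}
and that the order $n^2$ cannot be lowered. A first-order relative of \eqref{eq:intro} is known: a phase-type density of order $n$ divided by $t^{n-1}$ is nonincreasing. This \emph{steepest increase property} is due to O'Cinneide \cite{OCinneide} and Yao \cite{Yao}; see also \cite{He}. It leads to a gridding error that is linear in the mesh and that is independent of the matrices only when the flow has no exponentially growing mode. Inequality \eqref{eq:intro} gives a quadratic error for every Metzler flow. It resembles the Li--Yau inequality \cite{LiYau} and its versions on graphs \cite{Bauer}, but requires no curvature assumption. A different, dimension-free, notion of near log-convexity is studied for symmetric matrices in \cite{Saglam}. Our proof is related to the invariant polygons used by Dmitriev and Dynkin \cite{DD} to locate the eigenvalues of stochastic matrices. To our knowledge, \eqref{eq:intro} itself is new.

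From \eqref{eq:intro}, we obtain a finite linear program for stability under range dwell-time which loses a factor of at most $e^\eps$ and uses $\lceil0.8\,n\,\eps^{-1/2}\log(T_{max}/T_{min})\rceil+1$ dwell-times. We then construct positive systems that are unstable only on a very short window of dwell-times. They show that this number is optimal up to a constant for $n\ge2$ and $\eps<10^{-6}/\log n$, and that it must grow at least like $n/\log n$ for any $\eps<1/42$. Finally, the whole half-line of dwell-times of a positive switched system is replaced by $K$ fixed values, with an error of order $n^2/(K^2\bar T)$ on the Lyapunov exponent. A matching lower bound is proved for $K\ge n\sqrt{\log n}$.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} gives the definitions. Inequality \eqref{eq:intro} is proved in Section \ref{sec:logconv}. The upper and lower bounds for impulsive systems are derived in Section \ref{sec:imp}, and those for switched systems in Section \ref{sec:sw}.\\

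\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise. The vector of ones is $\one$, the standard basis vectors are $e_i$, and $x_+=\max\{x,0\}$. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. The matrix norm $\|\cdot\|$ is the one induced by the $1$-norm, so that $0\le X\le Y$ implies $\|X\|\le\|Y\|$. Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}

We study the impulsive system
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
  \dot x(t)&=&Ax(t),\quad t\ne t_k,\\
  x(t^+)&=&Jx(t),\quad t=t_k,
\end{array}
\end{equation}
where $x\in\R^n$. The system is \emph{positive} when $J\ge0$ and $A$ is Metzler, i.e. has nonnegative off-diagonal entries. In that case, $e^{At}\ge0$ for all $t\ge0$. The dwell-times $t_{k+1}-t_k$ belong to $\cT=[T_{min},T_{max}]$, where $0<T_{min}<T_{max}<\infty$, and we let $R=T_{max}/T_{min}$.

For a nonempty compact set $S\subset(0,\infty)$, define
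\begin{align}
  \rho(S)&=\lim_{m\to\infty}\ \max_{\theta_1,\ldots,\theta_m\in S}\left\|e^{A\theta_m}J\cdots e^{A\theta_1}J\right\|^{1/m},\\
  \gamma(S)&=\inf\left\{\gamma>0:\ \text{there is }\lambda>0\text{ with }\lambda^\T e^{A\theta}J<\gamma\lambda^\T\text{ for all }\theta\in S\right\}.
\end{align}
The first quantity is a joint spectral radius \cite{Jungers}. The system is uniformly exponentially stable for dwell-times in $S$ if and only if $\rho(S)<1$. For a positive system we have $\rho(S)\le\gamma(S)$, and the range dwell-time condition of \cite[Theorem 3.12]{Briat}, namely
\begin{equation}\label{eq:briat}
  \lambda^\T\left[e^{A\theta}J-I\right]<0\quad\text{for all }\theta\in\cT,
\end{equation}
has a solution $\lambda>0$ if and only if $\gamma(\cT)<1$.

A \emph{grid} with $K$ intervals is a set $\Theta=\{\theta_0<\cdots<\theta_K\}$ with $\theta_0=T_{min}$ and $\theta_K=T_{max}$. Its \emph{mesh} is $\delta=\max_k\log(\theta_k/\theta_{k-1})$. We always have $\delta\ge(\log R)/K$, with equality for the \emph{geometric grid} $\theta_k=T_{min}R^{k/K}$.

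The lower bounds will use jump matrices of rank one, for which $\rho$ and $\gamma$ coincide:
\begin{proposition}\label{prop:rankone}
Let $A$ be Metzler, let $J=bc^\T$ with $b,c\ge0$, and let $h(\theta)=c^\T e^{A\theta}b$. Then $\rho(S)=\gamma(S)=\max_{S}h$.
\end{proposition}
\begin{proof}
The spectral radius of $e^{A\theta}J$ is $h(\theta)$, so $\rho(S)\ge\max_Sh$. For $\lambda=c+\nu\one$ with $\nu>0$, we have
\[
  \lambda^\T e^{A\theta}J=\left(h(\theta)+\nu\one^\T e^{A\theta}b\right)c^\T\le\left(h(\theta)+\nu\one^\T e^{A\theta}b\right)\lambda^\T.
\]
Letting $\nu\to0$ gives $\gamma(S)\le\max_Sh$.
\end{proof}

A function $\varphi:(0,\infty)\to[0,\infty)$ is \emph{log-convex} if $\varphi((1-\mu)t'+\mu t'')\le\varphi(t')^{1-\mu}\varphi(t'')^\mu$ for all $t',t''>0$ and $\mu\in(0,1)$. Such a function is either positive or identically zero. Log-convexity is preserved by products, pointwise limits and, by H\"older's inequality, nonnegative linear combinations and integrals \cite{Kingman}. For a Metzler matrix $A$, let
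\begin{equation}
  \kappa(A)=\inf\left\{\kappa\ge0:\ \text{every entry of }t^{-\kappa}e^{At}\text{ is log-convex}\right\},
\end{equation}
and let $\kappa_n$ be the supremum of $\kappa(A)$ over all $n\times n$ Metzler matrices. Every real $\kappa\ge\kappa(A)$ has the stated property, and $\kappa(A+\beta I)=\kappa(A)$ for all $\beta\in\R$.

\section{Log-convexity of the exponential of a Metzler matrix}\label{sec:logconv}

The order of $\kappa_n$ is determined in Section \ref{sec:general}. Two classes of matrices with a smaller constant are identified in Section \ref{sec:special}. The consequences needed for gridding are stated in Section \ref{sec:interp}.

\subsection{General Metzler matrices}\label{sec:general}

The following result is the basis of all the upper bounds in this paper. Its proof attaches a parabola to each state. Positivity forces the upper envelope of these parabolas to decrease with time and, because the envelope has at most $n$ pieces, it cannot decrease slowly.

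\begin{theorem}[Log-convexity up to a power]\label{th:main}
For every $n\ge2$, we have
\begin{equation}
  \frac{n^2}{21}\le\kappa_n\le\frac{81n^2}{16}.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Proof of the upper bound.} Let $A$ be Metzler, let $b>0$ and let $u(t)=e^{At}b$, which is positive for all $t\ge0$. Define
\[
  f_i=\frac{\dot u_i}{u_i},\qquad H_i=-\dot f_i=-\frac{d^2}{dt^2}\log u_i,\qquad Q=\max_iH_i.
\]
It is enough to prove that $Q(t)\le81n^2/(16t^2)$ for all $t>0$. Indeed, this means that each $t^{-81n^2/16}u_i(t)$ is log-convex, and we can then let $b$ tend to any $e_j$.

\emph{Step 1: a monotone envelope.} For $s\in\R$, let
\[
  g_i(t,s)=H_i(t)-(f_i(t)-s)^2,\qquad G(t,s)=\max_ig_i(t,s).
\]
Since $\ddot u_i/u_i=f_i^2-H_i$, we have $g_i(t,s)=-[(A-sI)^2u(t)]_i/u_i(t)$. Hence $G(t,s)$ is the smallest $\mu\in\R$ such that
\[
  \left[(A-sI)^2+\mu I\right]u(t)\ge0.
\]
For $\tau\ge0$, the matrix $e^{A\tau}$ is nonnegative and commutes with $A$. Multiplying by it shows that this inequality remains true at time $t+\tau$. Therefore $G(t,s)$ is nonincreasing in $t$, and so is the finite quantity
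\[
  E(t)=\int_{\R}G(t,s)_+\,ds.
\]
We have $E(t)>0$ if and only if $Q(t)>0$. In that case, keeping only the highest parabola gives
\begin{equation}\label{eq:EQ}
  E(t)\ge\int_\R(Q(t)-s^2)_+\,ds=\frac43Q(t)^{3/2}.
\end{equation}

\emph{Step 2: the rate of decrease.} Fix $t>0$ such that $E(t)>0$ and $E$ is differentiable at $t$. Let
\[
  I_i=\{s\in\R:\ g_i(t,s)=G(t,s)>0\}.
\]
The functions $g_i(t,s)+s^2$ are affine in $s$. Thus each $I_i$ is a bounded interval, and two of these intervals either coincide or share at most one point. After discarding empty and repeated ones, we are left with at most $n$ intervals that cover $\{s:G(t,s)>0\}$. The corresponding $H_i(t)$ are positive.

For $s\in I_i$ and $\tau>0$, Step 1 gives $g_i(t+\tau,s)\le G(t+\tau,s)\le G(t,s)=g_i(t,s)$. It follows that
\[
  d_i(s):=-\partial_tg_i(t,s)=-\dot H_i+2H_i(s-f_i)
\]
is nonnegative on $I_i$. As $d_i$ is affine with slope $2H_i$, we get $d_i(s)\ge2H_i(s-\inf I_i)$ on $I_i$. The number $E_i=\int_{I_i}G(t,s)ds$ is at most $H_i|I_i|$, and so
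\[
  \int_{I_i}d_i(s)\,ds\ge H_i|I_i|^2\ge\frac{E_i^2}{H_i}\ge\frac{E_i^2}{Q}.
\]
For $0<\tau<t$, the function $G(t-\tau,\cdot)_+$ is nonnegative and dominates every $g_i(t-\tau,\cdot)$. Hence
\[
  E(t-\tau)-E(t)\ge\sum_i\int_{I_i}\left[g_i(t-\tau,s)-g_i(t,s)\right]ds.
\]
We divide by $\tau$ and let $\tau\to0$. Since $\sum_iE_i=E(t)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:decay}
  -\dot E(t)\ge\frac{1}{Q(t)}\sum_iE_i^2\ge\frac{E(t)^2}{nQ(t)}.
\end{equation}

\emph{Step 3: integration.} Let $t_0>0$ be such that $Q(t_0)>0$, as there is otherwise nothing to prove. Then $E>0$ on $(0,t_0]$, and $y=(3E/4)^{-1/3}$ is positive and nondecreasing there. By \eqref{eq:EQ}, $Q\le y^{-2}$. A monotone function is differentiable almost everywhere, so \eqref{eq:decay} gives
\[
  4y^{-4}\dot y\ge\frac{16}{9n}\,y^{-4},\qquad\text{that is,}\qquad\dot y\ge\frac{4}{9n},
\]
almost everywhere on $(0,t_0]$. The increment of a nondecreasing function is at least the integral of its derivative. Thus $y(t_0)\ge4t_0/(9n)$ and $Q(t_0)\le81n^2/(16t_0^2)$.

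\textbf{Proof of the lower bound.} Index the coordinates modulo $n$, let $(Px)_j=x_{j+1}$ and take $A=P-I$. The number $z=e^{2\pi\ii/n}-1$ satisfies $|z|=2\sin(\pi/n)$ and $\operatorname{Re}z=-2\sin^2(\pi/n)$. For the nonnegative vector with entries $b_j=1+\cos(2\pi j/n+\phi)$, we have
\[
  h(t):=(e^{At}b)_0=1+\operatorname{Re}e^{zt+\ii\phi}.
\]
At $t=1/\sin^2(\pi/n)$ we have $|e^{zt}|=e^{-2}$, and we can choose $\phi$ such that $\ddot h(t)=-|z|^2e^{-2}$. Since $0<h(t)\le1+e^{-2}$, we obtain
\[
  \kappa(A)\ge-t^2\frac{d^2}{dt^2}\log h(t)\ge-t^2\frac{\ddot h(t)}{h(t)}\ge\frac{4}{(e^2+1)\sin^2(\pi/n)}\ge\frac{4n^2}{(e^2+1)\pi^2}\ge\frac{n^2}{21}.\qedhere
\]
\end{proof}

The upper bound also holds for $n=1$, since $\kappa_1=0$.

\subsection{Triangular and symmetrizable matrices}\label{sec:special}

The lower bound above comes from mass circulating around a cycle. For two classes without such circulation, classical formulas give a constant that is linear in $n$:

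\begin{proposition}\label{prop:special}
Let $A\in\R^{n\times n}$ be Metzler. If $A$ is triangular, or if $D^{-1}AD$ is symmetric for some diagonal $D$ with positive diagonal, then $\kappa(A)\le n-1$. This bound is attained by a triangular matrix. In particular, $\kappa_2=1$.
\end{proposition}
\begin{proof}
Let $F_t[\mu_0,\ldots,\mu_k]$ be the divided difference of $\mu\mapsto e^{\mu t}$ at real nodes. By the Hermite--Genocchi formula, it equals $t^k$ times the integral of $\exp(t\sum_jw_j\mu_j)$ over the simplex of weights $w$. Thus $t^{-(n-1)}F_t[\mu_0,\ldots,\mu_k]$ is log-convex for $k\le n-1$. It remains to write the entries of $e^{At}$ as nonnegative combinations of such divided differences.

If $A$ is triangular, the entry $(i,j)$ of $e^{At}$ is the sum of
\[
  a_{i_0i_1}\cdots a_{i_{k-1}i_k}F_t[a_{i_0i_0},\ldots,a_{i_ki_k}]
\]
over all strictly monotone sequences $i=i_0,\ldots,i_k=j$; see \cite[Chapter 4]{Higham}.

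In the second case we may assume that $A$ is symmetric, with eigenvalues $\mu_0\le\cdots\le\mu_{n-1}$. Newton's interpolation formula gives
\[
  e^{At}=\sum_{k=0}^{n-1}F_t[\mu_0,\ldots,\mu_k]\prod_{j<k}(A-\mu_jI).
\]
A theorem of Micchelli and Willoughby \cite{MW} states that, for a symmetric nonnegative matrix with eigenvalues in this order, all the products $\prod_{j<k}(A-\mu_jI)$ are entrywise nonnegative. These products are unchanged when a multiple of $I$ is added to $A$, so the theorem applies here.

The nilpotent Jordan block has the entry $t^{n-1}/(n-1)!$ in its exponential, which shows that the bound is attained. Finally, every $2\times2$ Metzler matrix belongs to one of the two classes.
\end{proof}

\subsection{Interpolation and extrapolation}\label{sec:interp}

We now turn log-convexity into linear inequalities between matrices:

\begin{proposition}\label{prop:interp}
Let $A$ be Metzler and let $\kappa\ge\kappa(A)$. Then, the following statements hold:
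\begin{enumerate}[(a)]
  \item If $0<\theta'<\theta''$ and $\theta=(1-\mu)\theta'+\mu\theta''$ with $\mu\in[0,1]$, then
  \begin{equation}\label{eq:interp}
    e^{A\theta}\le\exp\left(\frac{\kappa}{8}\log^2\frac{\theta''}{\theta'}\right)\left[(1-\mu)e^{A\theta'}+\mu e^{A\theta''}\right].
  \end{equation}
  \item If $\alpha(A)\le0$ and $0<\theta'\le\theta$, then $e^{A\theta}\le(\theta/\theta')^\kappa e^{A\theta'}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $h$ be an entry of $e^{At}$ that is not identically zero.

\textbf{Proof of (a).} Let $x=\log(\theta''/\theta')$ and $\psi(x)=\log(1-\mu+\mu e^x)-\mu x$. The log-convexity of $t^{-\kappa}h(t)$ and the inequality of arithmetic and geometric means give
\[
  h(\theta)\le e^{\kappa\psi(x)}h(\theta')^{1-\mu}h(\theta'')^\mu\le e^{\kappa\psi(x)}\left[(1-\mu)h(\theta')+\mu h(\theta'')\right].
\]
As in \cite{Hoeffding}, we have $\psi(0)=\psi'(0)=0$ and $\psi''\le1/4$, so that $\psi(x)\le x^2/8$.

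\textbf{Proof of (b).} The function $\varphi(t)=\log(t^{-\kappa}h(t))$ is convex and $\limsup_{t\to\infty}\varphi(t)/t\le\alpha(A)\le0$. It is therefore nonincreasing.
\end{proof}

\section{Gridding for linear positive impulsive systems}\label{sec:imp}

A finite stability condition is given in Section \ref{sec:range}. Its size is shown to be of optimal order for small margins in Section \ref{sec:lower}. The examples of \cite{Briat} are revisited in Section \ref{sec:examples}.

\subsection{Stability under range dwell-time}\label{sec:range}

The following result replaces the semi-infinite condition \eqref{eq:briat} by a finite one:

\begin{theorem}[Range dwell-time]\label{th:range}
Let the system \eqref{eq:sys} be positive and let $\Theta$ be a grid with mesh $\delta$. Let $\kappa\ge\kappa(A)$, for instance $\kappa=81n^2/16$, and let $\eta=e^{\kappa\delta^2/8}$. Then, the following statements hold:
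\begin{enumerate}[(a)]
  \item We have $\rho(\Theta)\le\rho(\cT)\le\eta\rho(\Theta)$ and $\gamma(\Theta)\le\gamma(\cT)\le\eta\gamma(\Theta)$.
  \item Every $\lambda>0$ such that
  \begin{equation}\label{eq:finiteLP}
    \lambda^\T\left[\eta e^{A\theta_k}J-I\right]<0,\qquad k=0,\ldots,K,
  \end{equation}
  satisfies \eqref{eq:briat}, and thus proves stability under range dwell-time. Conversely, \eqref{eq:finiteLP} is feasible whenever $\gamma(\cT)<1/\eta$.
  \item For $\eps>0$, the geometric grid with $K=\lceil0.8\,n\,\eps^{-1/2}\log R\rceil$ intervals and the choice $\kappa=81n^2/16$ give $\eta\le e^\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:interp} and $J\ge0$, every matrix $e^{A\theta}J$ with $\theta\in\cT$ is at most $\eta$ times a convex combination of the matrices $e^{A\theta_k}J$. Multiplying by $\lambda^\T$ proves that $\gamma(\cT)\le\eta\gamma(\Theta)$ and that \eqref{eq:finiteLP} implies \eqref{eq:briat}. Likewise, a product of $m$ such matrices is at most $\eta^m$ times a convex combination of products with dwell-times in $\Theta$. Taking norms gives $\rho(\cT)\le\eta\rho(\Theta)$. The remaining claims in (a) and (b) follow from $\Theta\subset\cT$. For (c), note that $\delta=(\log R)/K$ and $81/128\le0.8^2$.
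\end{proof}

\begin{remark}[Other forms of the conditions]
Since \eqref{eq:interp} is entrywise, the same margin $\eta$ works for the conditions written with $Je^{A\theta}$ and for the dual conditions of \cite{Briat}. It also applies to stabilization when only the jumps are controlled, $x(t_k^+)=(J+B_dK_d)x(t_k)$. If a diagonal $X$ with positive diagonal and a matrix $U_d$ satisfy $JX+B_dU_d\ge0$ and $[\eta e^{A\theta_k}(JX+B_dU_d)-X]\one<0$ for all $k$, then $K_d=U_dX^{-1}$ is stabilizing on the whole range.
\end{remark}

\begin{remark}[Positivity is needed]
Let $A=\omega(e_2e_1^\T-e_1e_2^\T)$ and $J=e_1e_2^\T$ in dimension two, so that $\rho(S)=\max_{\theta\in S}|\sin\omega\theta|$. For any grid, Dirichlet's simultaneous approximation theorem provides arbitrarily large values of $\omega$ for which $\rho(\Theta)$ is as small as desired, whereas $\rho(\cT)=1$.
\end{remark}

\subsection{Lower bounds on the number of gridding points}\label{sec:lower}

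By Proposition \ref{prop:rankone}, a grid is defeated by a function $c^\T e^{A\theta}b$ whose global maximum is a narrow peak lying between two gridding points. The cycle used in Theorem \ref{th:main} is not enough for this, because it produces many peaks of similar height and the grid may hit one of them. We therefore run several cycles in parallel, with phases that all agree at one prescribed time.

\begin{proposition}[Narrow peaks]\label{prop:peak}
The following statements hold:
\begin{enumerate}[(a)]
  \item For every $n\ge2$, there is a Metzler matrix $A_0\in\R^{n\times n}$ with $\alpha(A_0)\le0$ and with the following property. For every $t_0\in[1/2,1]$, there are $b,c\ge0$ such that $h(t)=c^\T e^{A_0t}b$ satisfies $h(0)>0$ and
  \begin{equation}\label{eq:peak}
    h(t)\le h(t_0)\exp\left(-\min\left\{\frac{n^2(t-t_0)^2}{50000},\frac{1}{50\log n}\right\}\right)\quad\text{for all }t\ge0.
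  \end{equation}
  \item There are absolute constants $C$ and $n_0$ such that, for every $n\ge n_0$, there are a Metzler matrix $A_0\in\R^{n\times n}$ and $b,c\ge0$ for which $h(t)=c^\T e^{A_0t}b$ satisfies $h(1)>0$ and $h(t)\le e^{-1/42}h(1)$ whenever $t\ge0$ and $|t-1|\ge C(\log n)/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t_0\in[1/2,1]$ and $x=t-t_0$, so that $x\ge-1$. The matrices below are padded with zeros when their size is less than $n$. Let $N_0$ be the $2\times2$ Jordan block with eigenvalue $-1/2$. With nonnegative $b$ and $c$, it realizes every function $(w'+wt)e^{-t/2}$ with $w,w'\ge0$.

\textbf{A general construction.} Let $p\ge4$ be an integer, let $0\le\omega\le p/8$, and let $P$ be the cyclic shift of size $p$. Define
\[
  N=r(P-I)+q\left(\frac1p\one\one^\T-I\right),\qquad r=\frac{\omega}{\sin(2\pi/p)},\qquad q=\frac12-\omega\tan\frac\pi p.
\]
Since $\tan(\pi/p)\le4/p$, we have $q\ge0$. Hence $N$ is Metzler, and $\alpha(N)=0$ because $N\one=0$. The vector $v=(e^{2\pi\ii j/p})_{j=0}^{p-1}$ is an eigenvector with eigenvalue $-1/2+\ii\omega$. Starting from the nonnegative vector $\one+\operatorname{Re}(e^{-\ii\omega t_0}v)$, the coordinate of index $0$ is therefore $1+e^{-t/2}\cos\omega x$ at time $t$.

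Take $m$ such blocks with parameters $(p_j,\omega_j)$, and weights $a_j\ge0$ summing to one. Let $w=1/(2-t_0)\in[2/3,1]$. The direct sum $A_0$ of these blocks and of $N_0$ has size $2+\sum_jp_j$, does not depend on $t_0$, and realizes
\[
  h(t)=wte^{-t/2}+\sum_{j=1}^ma_j\left(1+e^{-t/2}\cos\omega_jx\right)=W(t)-e^{-t/2}\sum_{j=1}^ma_j(1-\cos\omega_jx),
\]
where $W(t)=1+(1+wt)e^{-t/2}$. Note that $\dot W(t)=-wxe^{-t/2}/2$, and define
\[
  D(x)=\frac{x^2}{6}+\sum_{j=1}^ma_j(1-\cos\omega_jx).
\]
If $|x|\le1$, then $t\le2$ and we get $h(t_0)-h(t)\ge D(x)/e$. If $x\ge1$, then $h(t_0)-h(t)\ge W(t_0)-W(t_0+1)\ge1/(6e)$. Since $1\le h(t_0)\le1+2e^{-1/2}<7/e$, it follows that
\begin{equation}\label{eq:D}
  h(t)\le h(t_0)\exp\left(-\frac17\min\left\{D(x),\frac16\right\}\right)\quad\text{for all }t\ge0.
\end{equation}

\textbf{Proof of (a).} If $2\le n\le5$, we use only $N_0$ and take $h(t)=(2+x)e^{-t/2}$. Then
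\[
  \log\frac{h(t_0)}{h(t)}=\frac x2-\log\left(1+\frac x2\right)\ge\frac{\min\{x^2,1\}}{16},
\]
which implies \eqref{eq:peak}.

If $n\ge6$, let $m\ge1$ be the largest integer with $2^{m+2}-2\le n$. Take $p_j=2^{j+1}$ and $\omega_j=2^{j-2}$ for $j=1,\ldots,m$, which uses $2^{m+2}-2$ states. We have $\omega_m>n/32$ and $2m\le3\log n$. Take $a_j=1/(2m)$ for $j<m$ and $a_m=1/2+1/(2m)$. There are three cases.
\begin{itemize}
  \item If $\omega_m|x|\le2$, then $1-\cos\omega_mx\ge\omega_m^2x^2/3$, and so $D(x)\ge n^2x^2/6144$.
  \item If $\omega_m|x|>2$ and $|x|\le1$, then $\omega_1|x|\le1/2$, so $\omega_j|x|\in(2,4]$ for some $j$. For this $j$ we have $\cos\omega_jx\le0$, and so $D(x)\ge1/(2m)\ge1/(3\log n)$.
  \item If $x\ge1$, then $D(x)\ge1/6$.
\end{itemize}
In each case, \eqref{eq:D} implies \eqref{eq:peak}. Moreover, $h(0)\ge a_1(1+\cos(t_0/2))>0$.

\textbf{Proof of (b).} We use a standard random choice of frequencies. Let $t_0=1$, $m=\lceil32\log n\rceil$, $a_j=1/m$ and $p_j=p=\lfloor(n-2)/m\rfloor$, which is at least $32$ for large $n$. Let $\Omega=p/8$, draw the $\omega_j$ independently and uniformly from $[0,\Omega]$, and let $Z(x)=m^{-1}\sum_j\cos\omega_jx$.

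For $x\ge4/\Omega$, the mean of $Z(x)$ is $\sin(\Omega x)/(\Omega x)\le1/4$. By Hoeffding's inequality \cite{Hoeffding}, $Z(x)>1/2$ has probability at most $e^{-m/32}\le1/n$. There are fewer than $n$ points $x=k/(4\Omega)$ with $k$ an integer and $16\le k\le4\Omega$. Hence some choice of frequencies gives $Z\le1/2$ at all of them. As $Z$ is even and $\Omega$-Lipschitz, we then have $Z(x)\le3/4$ for $4/\Omega\le|x|\le1$. Thus $D(x)\ge1/6$ for all $|x|\ge4/\Omega$. Since $4/\Omega=O((\log n)/n)$, the claim follows from \eqref{eq:D}.
\end{proof}

Placing the peak in the largest gap of a grid gives a converse to Theorem \ref{th:range}. For $\delta>0$, let
\begin{equation}
  \ell_n(\delta)=10^{-6}\min\left\{n^2\delta^2,\frac{1}{\log n}\right\}.
\end{equation}

\begin{theorem}[Unavoidable margin]\label{th:lower}
Let $n\ge2$ and let $\Theta$ be a grid with mesh $\delta$. There are a positive system \eqref{eq:sys} with $n$ states and a dwell-time $\theta^*\in\cT$ such that
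\begin{equation}
  \rho(\{\theta^*\})=1\quad\text{and}\quad\rho(\Theta)=\gamma(\Theta)\le e^{-\ell_n(\delta)}.
\end{equation}
If $R\le2$, then $A$ can be chosen independently of $\Theta$.
\end{theorem}
\begin{proof}
Let $\theta'<\theta''$ be consecutive gridding points with $\log(\theta''/\theta')=\delta$, and let $\theta^*=(\theta'+\theta'')/2$. Choose any $\tau\in[\theta^*,2\theta^*]$. When $R\le2$, we choose $\tau=T_{max}$. Apply Proposition \ref{prop:peak}, (a), with $t_0=\theta^*/\tau$, and let $A=A_0/\tau$. Every $\theta\ge0$ outside $(\theta',\theta'')$ satisfies
\[
  \left|\frac\theta\tau-t_0\right|\ge t_0\,\frac{\theta''-\theta'}{\theta''+\theta'}\ge\frac12\tanh\frac\delta2\ge\frac{\min\{\delta,1\}}{\sqrt{20}}.
\]
Using \eqref{eq:peak} and $n^2\ge1/\log n$, we obtain
\begin{equation}\label{eq:gap}
  c^\T e^{A\theta}b\le e^{-\ell_n(\delta)}\,c^\T e^{A\theta^*}b\quad\text{for all }\theta\in[0,\infty)\setminus(\theta',\theta'').
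\end{equation}
The result follows from Proposition \ref{prop:rankone} with $J=bc^\T/(c^\T e^{A\theta^*}b)$.
\end{proof}

We say that a grid is \emph{$\eps$-reliable} in dimension $n$ if every positive system with $n$ states and $\gamma(\Theta)<e^{-\eps}$ satisfies $\rho(\cT)<1$. This is a weak requirement: it holds for any grid that always approximates $\rho(\cT)$, or always approximates $\gamma(\cT)$, within a factor $e^\eps$. Let $K_n(\eps)$ be the least number of intervals of an $\eps$-reliable grid.

\begin{corollary}[Number of gridding points]\label{cor:number}
The following statements hold:
\begin{enumerate}[(a)]
  \item If $n\ge2$ and $0<\eps<10^{-6}/\log n$, then
  \begin{equation}
    \frac{n\log R}{1000\sqrt\eps}\le K_n(\eps)\le\left\lceil\frac{0.8\,n\log R}{\sqrt\eps}\right\rceil.
  \end{equation}
  The upper bound holds for every $\eps>0$.
  \item There are absolute constants $c_1>0$ and $n_1$ such that $K_n(\eps)\ge c_1n(\log R)/\log n$ whenever $n\ge n_1$ and $0<\eps<1/42$.
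\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{th:range}. Consider now an $\eps$-reliable grid with mesh $\delta$, and recall that it has at least $(\log R)/\delta$ intervals. Theorem \ref{th:lower} forces $\ell_n(\delta)\le\eps$. Under the assumption of (a), this gives $\delta\le1000\sqrt\eps/n$.

For (b), repeat the proof of Theorem \ref{th:lower} with $\tau=\theta^*$ and Proposition \ref{prop:peak}, (b). If $\tanh(\delta/2)\ge C(\log n)/n$, this produces a system with $\rho(\cT)\ge1$ and $\gamma(\Theta)\le e^{-1/42}<e^{-\eps}$, which is excluded. Hence $\delta=O((\log n)/n)$ for large $n$.
\end{proof}

When $R\le2$, the lower bound in (a) therefore also applies to grids that are chosen with full knowledge of $A$, as long as they have to work for every $J\ge0$.

\subsection{Examples}\label{sec:examples}

The two impulsive systems that are gridded in \cite{Briat} have two states, so we can take $\kappa=1$ by Proposition \ref{prop:special}. The margins below are valid for every planar positive system with the same range of dwell-times.

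\begin{example}[Range dwell-time]
The range reported for \cite[Example 3.26]{Briat} is $[0.3275,0.6056]$. With 201 equally spaced points, we have $\delta<4.25\cdot10^{-3}$ and $\eta<1+2.3\cdot10^{-6}$. Any solution of the gridded program with this relative margin is thus a proof of stability on the whole interval. Much coarser grids are also usable: the geometric grid with nine points gives $\eta<1.00074$, and the two endpoints alone give $\eta<1.049$.
\end{example}

\begin{example}[A wide range]
In \cite[Example 3.25]{Briat}, a maximum dwell-time is estimated by means of the range $[10^{-5},0.2633]$. Although this range spans more than four orders of magnitude, the geometric grid with 201 points has $\delta<0.051$ and $\eta<1.00033$.
\end{example}

\section{Application to linear positive switched systems}\label{sec:sw}

We consider in this section the switched system
\begin{equation}\label{eq:switched}
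  \dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
where the signal $\sigma$ selects one of finitely many Metzler matrices $A_i\in\R^{n\times n}$. Under mode-dependent range dwell-time, the conditions $\lambda_j^\T e^{A_i\theta}<\lambda_i^\T$, $i\ne j$, can be gridded mode by mode using \eqref{eq:interp}, exactly as in Theorem \ref{th:range}. We focus on the minimum dwell-time case, where the set $[\bar T,\infty)$ of dwell-times is unbounded. An upper bound is given in Section \ref{sec:swupper} and a lower bound in Section \ref{sec:swlower}.

Let $\bar T>0$. For a nonempty set $S\subset[\bar T,\infty)$, let $\chi(S)$ be the infimum of the numbers $\beta\ge\max_i\alpha(A_i)$ for which the products
\begin{equation}\label{eq:products}
  e^{(A_{i_m}-\beta I)\theta_m}\cdots e^{(A_{i_1}-\beta I)\theta_1},\qquad m\ge1,\quad i_{k+1}\ne i_k,\quad\theta_k\in S,
\end{equation}
form a bounded set. Then $\chi([\bar T,\infty))$ is the Lyapunov exponent of \eqref{eq:switched} under minimum dwell-time $\bar T$, and it is negative if and only if the system is uniformly exponentially stable. When $S$ is finite, $\chi(S)$ involves only the spectral abscissas of the modes and products of finitely many matrices.

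\subsection{Stability under minimum dwell-time switching}\label{sec:swupper}

A given multiplicative error matters less when it is spread over a long dwell-time. This suggests a grid that becomes sparser than a geometric one, and we choose
\begin{equation}
  \Theta_K=\left\{\frac{K^2}{k^2}\,\bar T:\ k=1,\ldots,K\right\}.
\end{equation}

\begin{theorem}[Minimum dwell-time]\label{th:sw}
Let $K\ge1$ and let $\kappa\ge\max_i\kappa(A_i)$, for instance $\kappa=81n^2/16$. Then
\begin{equation}
  \chi(\Theta_K)\le\chi([\bar T,\infty))\le\chi(\Theta_K)+\frac{\kappa}{K^2\bar T}.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality is immediate. Let $\eps=\kappa/(K^2\bar T)$, let $\beta>\chi(\Theta_K)$ and let $M=A_i-\beta I$ for some $i$. Then $\alpha(M)\le0$ and $\kappa(M)\le\kappa$. We claim that, for every $\theta\ge\bar T$, the matrix $e^{(M-\eps I)\theta}$ is at most a convex combination of the matrices $e^{M\theta'}$ with $\theta'\in\Theta_K$.

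If $K^2\bar T/(k+1)^2\le\theta\le K^2\bar T/k^2$ for some $1\le k<K$, we apply \eqref{eq:interp} to these two endpoints. Since $(k+1)\log(1+1/k)\le2\log2<\sqrt2$, the logarithm of the factor in \eqref{eq:interp} is
\[
  \frac\kappa2\log^2\left(1+\frac1k\right)\le\frac{\kappa}{(k+1)^2}\le\eps\theta.
\]
If $\theta\ge K^2\bar T$, we apply Proposition \ref{prop:interp}, (b), with $\theta'=K^2\bar T$, and use $\kappa\log(\theta/\theta')\le\kappa\theta/\theta'=\eps\theta$. This proves the claim.

Consequently, every product \eqref{eq:products} with shift $\beta+\eps$ and dwell-times in $[\bar T,\infty)$ is at most a convex combination of products with shift $\beta$, the same sequence of modes, and dwell-times in $\Theta_K$. The latter are bounded, so $\chi([\bar T,\infty))\le\beta+\eps$. We conclude by letting $\beta\to\chi(\Theta_K)$.
\end{proof}

\begin{remark}[Uniform discretization]
The set $\{\bar T+k\Delta:k\ge0\}$ used in \cite{MP} has mesh at most $\Delta/\bar T$. The same proof bounds the corresponding error by $\kappa\Delta^2/(8\bar T^3)$. For positive systems, the a posteriori constant of \cite{MP} can therefore be replaced by $81n^2/(16\bar T^2)$, and irreducibility is not needed. The constant of \cite{MP} may still be the smaller one for a given system that is not stiff.
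\end{remark}

\subsection{A lower bound on the error}\label{sec:swlower}

The next result shows that no other choice of $K$ dwell-times improves the order of the error in Theorem \ref{th:sw} when $K\ge n\sqrt{\log n}$. The jump used in Section \ref{sec:lower} is imitated by a fast second mode.

\begin{theorem}\label{th:swlower}
Let $n\ge2$ and let $S\subset[\bar T,\infty)$ have $K\ge1$ elements. There are two Metzler matrices $A_1,A_2\in\R^{n\times n}$ such that
\begin{equation}
  \chi(S)\le0\quad\text{and}\quad\chi([\bar T,\infty))\ge\frac{10^{-8}}{\bar T}\min\left\{\frac{n^2}{K^2},\frac{1}{\log n}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
There is an interval $(\theta',\theta'')\subset[\bar T,2\bar T]$ that does not meet $S$ and for which $\delta=\log(\theta''/\theta')\ge(\log2)/(K+1)\ge1/(3K)$. Let $\theta^*$ be its midpoint and let $\ell=\ell_n(\delta)$. The construction leading to \eqref{eq:gap} gives, after rescaling $c$, a Metzler matrix $A_1$ with $\alpha(A_1)\le0$ and vectors $b,c\ge0$ such that
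\[
  c^\T b>0,\qquad c^\T e^{A_1\theta^*}b=e^{\ell/2},\qquad c^\T e^{A_1\theta}b\le e^{-\ell/2}\quad\text{for }\theta\in S\cup\{0\}.
\]
The matrix $\Pi=bc^\T/(c^\T b)$ is a nonnegative projection, and $\beta_0=\log(c^\T b)/\bar T$ is negative. For $L>0$, let $A_2=\beta_0I+L(\Pi-I)$. This matrix is Metzler, satisfies $\alpha(A_2)=\beta_0$, and
\[
  e^{A_2\theta}=e^{\beta_0\theta}\left[(1-e^{-L\theta})\Pi+e^{-L\theta}I\right].
\]
In particular,
\begin{equation}\label{eq:A2}
  e^{A_2\bar T}\ge(1-e^{-L\bar T})\,bc^\T\quad\text{and}\quad e^{A_2\theta}\le bc^\T+e^{-L\bar T}I\quad\text{for }\theta\ge\bar T.
\end{equation}

Let $\lambda=c+\nu\one$, where $\nu>0$ is so small that $\lambda^\T e^{A_1\theta}b\le e^{-\ell/4}$ for all $\theta\in S$. If $L$ is large enough, then \eqref{eq:A2} gives
\[
  \lambda^\T e^{A_1\theta}e^{A_2\tilde\theta}\le e^{-\ell/4}c^\T+e^{-L\bar T}\lambda^\T e^{A_1\theta}\le\lambda^\T\quad\text{for all }\theta,\tilde\theta\in S.
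\]
A product \eqref{eq:products} with $\beta=0$ consists of such pairs and of at most two further factors. These products are thus bounded, and $\chi(S)\le0$.

On the other hand, by \eqref{eq:A2}, the spectral radius of $e^{A_1\theta^*}e^{A_2\bar T}$ is at least $(1-e^{-L\bar T})e^{\ell/2}$, which exceeds $e^{\ell/3}$ for large $L$. The corresponding periodic switching signal has period $\theta^*+\bar T\le3\bar T$. Hence $\chi([\bar T,\infty))\ge\ell/(9\bar T)$, and the result follows from $\delta\ge1/(3K)$.
\end{proof}

\section{Conclusion}

The entries of the exponential of an $n\times n$ Metzler matrix have been shown to be log-convex up to a power of the time whose worst-case order is $n^2$. This turns the range dwell-time condition of \cite{Briat} into a finite linear program with a grid and a margin that can be fixed in advance, and gives a similar discretization for positive switched systems under minimum dwell-time. Explicit systems show that the sizes of these grids are optimal up to constant factors when $\eps<10^{-6}/\log n$ and $K\ge n\sqrt{\log n}$, respectively.

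Several questions remain open. The constants in the upper and lower bounds are far apart, and the exact value of $\kappa_n$ is obtained here only for $n\le2$. For a fixed margin $\eps<1/42$, a factor $\log n$ separates the bounds of Corollary \ref{cor:number}. Finally, the proof of Theorem \ref{th:main} uses the time-invariance of the flow, so closed-loop systems with clock-dependent gains are not covered.

\end{document}
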